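# Almost linear minimization of quadratic functions with Sobolev or Gaussian kernel Hessians subject to separable convex constraints in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic algorithm that minimizes a strictly convex quadratic function over a product of $s$ closed convex sets of bounded dimension, each given by its projector. The blocks of unknowns are attached to points in a space of fixed dimension. We assume that the Hessian is uniformly spectrally equivalent to a discrete Sobolev norm of any fixed real order, or more generally to a form built from a short sum of Gaussian kernels, and that all scales are polynomially bounded in $s$. For every $\eta>0$, the relative error $\varepsilon$ in the cost function is then reached with $O(s^{\eta}\log(1/\varepsilon))$ Hessian multiplications and $O(s^{1+\eta}\log(1/\varepsilon))$ projections and exact real operations, whatever the constraints are. Neither a bounded spectrum nor diagonal dominance is needed, so the result covers the obstacle problem for a clamped plate. We also show that the equality constraints which express the equilibrium of floating bodies make accurate solution as hard as solving dense linear inequalities, even when the spectrum is bounded.

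## 1 Introduction

We consider the problem

$$\min_x F(x),\qquad F(x)=\tfrac12x^TAx-b^Tx+\sum_{i=1}^s\varphi_i(x_i),\tag{1}$$

where $A$ is symmetric positive definite, the blocks $x_i$ have at most $\ell$ entries, and the $\varphi_i$ are closed proper convex functions. Indicator functions give the separable constraints $x_i\in\Omega_i$, such as bounds, friction discs, or cones. Other choices give, for example, the Tresca friction functional.

Dostál and Kozubek [7] proved that their MPGP algorithm solves the constrained problem at a rate which depends only on the extreme eigenvalues of $A$. Their aim was a cost proportional to the number of unknowns for discretized variational inequalities. The spectrum of a discretized elliptic operator is not uniformly bounded, and a preconditioner generally destroys separability. They therefore used domain decomposition, which bounds the spectrum at the price of equality constraints, and obtained a bounded number of iterations for each fixed residual tolerance. We ask whether separability and ellipticity alone make the constrained problem almost as cheap as the linear one, at any accuracy.

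The positive results we know of concern mainly second order operators. Schöberl [17] treated constraints on the boundary. Multilevel methods for scalar obstacle problems are surveyed by Gräser and Kornhuber [8]. Chen, Peng, and Wang [4] minimize a graph Laplacian form under bounds in nearly linear time, and Chen et al. [3] handle scalar convex costs on graphs in almost linear time. These methods rely on the order or graph structure of the problem, which is missing for a plate.

For a plate with $s$ nodes, accelerated gradient projection costs $O(s^2)$ operations per digit. Interior point methods with nested dissection reach about $s^{3/2}$ for linear programs with planar separators [5]. Scalable two-level Schwarz methods are known [16], but their subproblems are again variational inequalities. For Gaussian kernel Hessians, almost linear time is known when the squared radius of the data, measured in kernel widths, is sublogarithmic [10].

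We answer the question up to a factor $s^\eta$, for fixed space dimension and block size, polynomially bounded scales, and exact arithmetic. Theorem 1 applies to the Hessians of Definition 2.1. These include matrices equivalent to Sobolev norms of every real order on arbitrary subsets of a grid, and to Sobolev trace norms on scattered points. Theorem 2 shows that an extension to equality constraints would solve dense linear inequalities in time almost linear in the number of coefficients.

The algorithm has three ingredients.

1. It takes many short steps, measured in an $\ell_1$ norm and applied lazily. This idea comes from the flow algorithms [2, 3].
2. The steps come from a decomposition which stays stable in $\ell_1$ under arbitrary nodal weights and can be repaired locally when a weight changes. This is the main new point. It combines partitions of unity [1], local minimizers with prescribed moments [14, 15], vanishing moments [18], and expansions of Gaussians [9].
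3. Barrier functions are replaced by inscribed simplices, so that only projections are needed. Related devices appear in [6, 19].

Section 2 fixes the setting, and Sections 3–5 develop the tools. Section 6 presents the algorithm, and Section 7 proves the main result. Applications follow in Section 8 and equality constraints in Section 9.

## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_S^2=u^TSu$, and $\preceq$ for the semidefinite order. Comparisons, arithmetic operations, roots, and exponentials of real numbers have unit cost. So does a *proximal call*, which for given $y$ and $\alpha>0$ returns the minimizer of $\varphi_i(x)+\frac\alpha2\|x-y\|^2$ and the value of $\varphi_i$ there. For an indicator function this is a projection.

Let $N\ge\max\{s,2\}$, and let $p_1,\dots,p_s\in[0,N]^d$ have mutual distances at least 1. A *field* $u$ assigns a vector $u_i\in\mathbb R^\ell$ to each point. Matrices with $s$ columns act on fields componentwise. Put

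$$G_\rho=\big[\exp(-\|p_i-p_{i'}\|^2/\rho^2)\big]_{i,i'=1}^s .$$

**Definition 2.1** A *Gaussian matrix of range $N$* is a matrix

$$M=I+\sum_r\omega_rG_{\rho_r},\qquad 0<\omega_r\le N,\quad 1\le\rho_r\le N,$$

with at most $\log_2N$ terms in the sum. Let $\mathcal I$ and $\mathcal O$ be disjoint sets of entries of a field. Let the unknowns of (1) be indexed by $\mathcal I$, with $x_i$ consisting of those at $p_i$. For one choice of sign, put

$$\|x\|_*^2=\min\{u^TM^{\pm1}u:\ u_{\mathcal I}=x,\ u_{\mathcal O}=0\}.\tag{2}$$

We call $A$ *admissible with constant $\kappa$* if, for some $a>0$ and all $x$,

$$a\|x\|_*^2\le x^TAx\le\kappa a\|x\|_*^2 .\tag{3}$$

The set $\mathcal O$ models Dirichlet conditions. All data in this definition are given to the algorithm.

We fix a small $\zeta\in(0,1)$, to be chosen in Section 7. Constants, written $C$ or $O(1)$, may depend on $d,\ell,\zeta$, but constants in exponents are absolute. Since $N$ can be increased, we assume that it exceeds any required constant.

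**Lemma 1** Let $T$ have at most $n$ rows and columns, and let $\Pi$ have $h=O(1)$ rows. With $n^{O(1)}$ operations we can compute:

(i) a minimizer, up to a factor 2, of $\|Tu\|_1$ on a given affine subspace;

(ii) at most $h$ vectors $e_r$ and linear functionals $t_r$ such that, for all $u$,

$$\Pi u=\Pi\sum_rt_r(u)e_r,\qquad \sum_r|t_r(u)|\,\|Te_r\|_1\le3^h\|Tu\|_1 .$$

*Proof* (i) The vector $Tu$ ranges over an affine subspace. Let $y$ be its point of least Euclidean norm. The minimum lies between $\|y\|$ and $\sqrt n\|y\|$, so a minimizer is within $\sqrt n\|y\|$ of $y$. The $\ell_1$ norm is $\sqrt n$-Lipschitz. Hence $n^2$ projected subgradient steps give an additive error at most $\|y\|$.

(ii) We may assume that the rows $\pi_r$ of $\Pi$ are independent. Obtain $e_r$ from (i) under the conditions $\pi_1u=\dots=\pi_{r-1}u=0$ and $\pi_ru=1$. Put $u^0=u$, $t_r=\pi_ru^{r-1}$, and $u^r=u^{r-1}-t_re_r$. The first $r$ rows of $\Pi$ vanish on $u^r$. Therefore $|t_r|\|Te_r\|_1\le2\|Tu^{r-1}\|_1$ and $\|Tu^r\|_1\le3\|Tu^{r-1}\|_1$. Summation gives the claim. ∎

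## 3 Multilevel factorization of Gaussian matrices

Given $R_0<\dots<R_k$ with integer ratios, a *cell of level $j$* is a cube $R_j(n+[0,1)^d)$ with $n\in\mathbb Z^d$. For a cell $Q$, let $Q^r$ be the concentric cube made of $(2r+1)^d$ cells of the same level.

**Lemma 2** Given $M$, we can construct integers $k,q=O(1)$ and $\tau\ge8$, scales $1/\tau=R_0<\dots<R_k$ with $R_k>N$, and a family of functions $f_y$. Each function has a centre $y\in\mathbb R^d$ and a level $j\in\{1,\dots,k\}$, and the following statements hold.

(i) $f_y$ vanishes outside the cube $\|p-y\|_\infty\le2R_j/\tau$. On each cell of level $j-1$ it is a polynomial of degree at most $q$, computable in $O(1)$ operations.

(ii) $\sum_y|f_y(p)|\le\tau^q$ for all $p$.

(iii) A cell of level $j$ contains at most $\Gamma=CN^{4d\zeta}$ cells of level $j-1$ and centres of level $j$. A cell of level 0 contains at most one point $p_i$.

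(iv) The matrix $B$ with the rows

$$B_{y,\alpha}u=\sum_if_y(p_i)\Big(\frac{p_i-y}{R_j}\Big)^{\alpha}u_i,\qquad|\alpha|\le q,\tag{4}$$

satisfies $C^{-1}N^{-2\zeta}M\preceq I+B^TB\preceq CM$.

*Proof* We first reduce the number of terms. Those with $\omega_r<N^{-2}$ have total norm at most 1, and we drop them. Split the others into $J=\lceil(d+3)/\zeta\rceil$ groups in which $\omega_r\rho_r^d$ varies by a factor at most $N^\zeta$. Keep the narrowest term of each nonempty group, and call their sum $K$. The kernel of $\rho^{-d}G_\rho$ has the Fourier transform $\pi^{d/2}e^{-\rho^2\|\xi\|^2/4}$, so this matrix decreases in the semidefinite order as $\rho$ grows. Thus

$$I+K\preceq M\preceq CN^{2\zeta}(I+K).\tag{5}$$

Put $\tau=\lceil N^{\zeta/J}\rceil$ and $q=2d+\lceil3J/\zeta\rceil$, so that $\tau^{q-2d}\ge N^3$. List the powers of $\tau$ from $\tau^{-1}$ to the first one that is at least $\tau^2N$. For each kept width $\rho$, delete the at most three powers in $(\rho/\tau,\tau^2\rho)$. The remaining powers are the $R_j$. Then $k=O(1)$ and $R_j/R_{j-1}\le\tau^{3J+1}\le CN^{4\zeta}$.

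Each kept term $\omega G_\rho$ has a level $j$ with $R_{j-1}\le\rho/\tau$ and $\tau^2\rho\le R_j$. For $y\in(\rho/\tau)\mathbb Z^d$, put

$$\tilde f_y(p)=\omega^{1/2}\tau^{-d/2}\gamma\big((p-y)/\rho\big),\qquad\gamma(x)=(4/\pi)^{d/4}e^{-2\|x\|^2}.$$

On each cell of level $j-1$ that meets the cube $\|p-y\|_\infty\le\tau\rho$, let $f_y$ be the Taylor polynomial of degree $q$ of $\tilde f_y$ at the midpoint of the cell. Elsewhere let $f_y=0$. Functions from different terms are treated as distinct. Statements (i) and (iii) follow. A point lies in $O(\tau^{2d})$ supports and $|f_y|\le CN^{1/2}$, which gives (ii).

For (iv), fix a kept term and a multi-index $\alpha$. Let $\gamma_\alpha(x)=x^\alpha\gamma(x)$, and let $K_\alpha$ be the matrix of the form

$$\omega(\rho/R_j)^{2|\alpha|}\int\Big|\sum_iu_i\gamma_\alpha(p_i/\rho-x)\Big|^2dx .$$

Direct integration gives $K_0=\omega G_\rho$. The contribution of the corresponding rows to $B^TB$ differs from $K_\alpha$ in two ways.

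First, $f_y$ replaces $\tilde f_y$. At a given point there are $O(\tau^{2d})$ Taylor errors of size $O(\omega^{1/2}\tau^{-q})$, and the neglected tails decay faster than any power of $\tau$.

Second, the sum over $y$ is the rectangle rule with step $1/\tau$ for the integral. Every derivative of $\gamma_\alpha(p_i/\rho-x)\gamma_\alpha(p_{i'}/\rho-x)$ is bounded in $L^1$ uniformly in $i,i'$. Poisson summation therefore bounds this error by $O(\omega\tau^{-q})$ per entry.

Altogether the entries differ by $O(N\tau^{2d-q})=O(N^{-2})$, so the matrices differ by $O(1/N)$ in norm.

Finally, $|\hat\gamma_\alpha(\xi)|\le C(1+\|\xi\|)^{|\alpha|}\hat\gamma(\xi)$ and $\rho/R_j\le1/\tau$. Splitting the Plancherel integral at $\|\xi\|=\tau$ gives $K_\alpha\preceq CK_0+O(1/N)I$. Hence $K-\frac12I\preceq B^TB\preceq C(I+K)$, and (5) gives (iv). ∎

From now on we discard each $f_y$ whose cube in (i) contains no point $p_i$.

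## 4 Local models of the separable terms

Sections 4–6 deal with the auxiliary problem

$$\min_z\Psi(z),\qquad\Psi(z)=\tfrac12\|Bz\|^2+\sum_i\psi_i(z_i),\tag{6}$$

whose solution we denote by $\hat z$. Each $\psi_i:\mathbb R^\ell\to\mathbb R$ is 1-strongly convex and has a $2\Lambda$-Lipschitz gradient, where $\Lambda\ge2$. We assume that its value, its gradient, and the minimizer of $\psi_i$ plus a linear function are available at unit cost.

Fix $\psi=\psi_i$ and put $D=\ell+2$. Let $\mathbf 1\in\mathbb R^D$ be the vector of ones, and let

$$\mathcal K=\{\omega(y,t,1):\ \omega\ge0,\ t\ge\psi(y)\}.$$

A *state at $z$* is a nonsingular $D\times D$ matrix $W$ with columns in the convex cone $\mathcal K$ and with $W\mathbf 1=(z,t,1)$. It follows that $t\ge\psi(z)$. The potential of the state is

$$\beta(W)=t-\log|\det W| .$$

Put $e=W^{-1}(0,1,0)$ and $\gamma=\mathbf 1^Te$. We call $W$ *centred* if

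$$\mathbf 1^Tv\ge\tfrac12\max_rv_r\quad\text{for all }v\in W^{-1}\mathcal K,\qquad\text{and}\qquad\tfrac12\le\gamma\le2 .\tag{7}$$

For a centred state, define $g\in\mathbb R^\ell$ and the injective matrix $H$ by requiring that, for all $\delta$,

$$H\delta=W^{-1}(\delta,g^T\delta,0),\qquad\mathbf 1^TH\delta=0 .$$

**Lemma 3** (i) At any $z$ we can construct a state with $\beta\le\psi(z)+C\log\Lambda$. Every state at $z$ satisfies $\beta\ge\psi(y)+\nabla\psi(y)^T(z-y)-C$ for all $y$.

(ii) In $O(1)$ operations we can either verify that a state is centred, or find a state at the same $z$ whose potential is smaller by at least $1/(256D^2)$.

(iii) If $W$ is centred and $\|H\delta\|_1\le\frac12$, then $W'=W\operatorname{diag}(\mathbf 1+H\delta)$ is a state at $z+\delta$, and

$$\beta(W')\le\beta(W)+g^T\delta+\|H\delta\|_1^2,\qquad\psi(z+\delta)\le t+g^T\delta .\tag{8}$$

(iv) If $W$ is centred, then for all $\delta$

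$$\psi(z+\delta)\ge t+g^T\delta+\frac{\|H\delta\|_1}{16D}-3D,\qquad\|\delta\|_1\le C\|H\delta\|_1 .\tag{9}$$

*Proof* (i) Fix $D$ affinely independent points $(y_r,h_r)\in\mathbb R^{\ell+1}$ with $\sum y_r=0$ and $h_r\ge\|y_r\|^2$. The columns

$$D^{-1}\big(z+\Lambda^{-1/2}y_r,\ \psi(z)+\Lambda^{-1/2}\nabla\psi(z)^Ty_r+h_r,\ 1\big)$$

form a state whose determinant is a constant times $\Lambda^{-\ell/2}$. This gives the first claim.

For the second, row operations of determinant 1 bring the columns of any state to the form $\omega_r(y_r-y,h_r,1)$. Here $\sum\omega_r=1$, $h_r\ge\frac12\|y_r-y\|^2$, and

$$h:=\sum\omega_rh_r=t-\psi(y)-\nabla\psi(y)^T(z-y).$$

Hadamard's inequality for the rows gives $|\det W|\le(2h)^{\ell/2}h$. Thus $h-\log|\det W|\ge-C$.

(ii) Suppose that $Wa=(\delta,h,0)$ and $\|a\|_1\le\frac12$. Then $W\operatorname{diag}(\mathbf 1+a)$ is a state at $z+\delta$, and the potential increases by at most

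$$h-\mathbf 1^Ta+\|a\|_1^2 .\tag{10}$$

The first condition in (7) says that $D$ affine functions of $(y,t)$ are nonnegative on the epigraph of $\psi$. If the coefficient of $t$ is positive, we test this by minimizing $\psi$ plus a linear function. Otherwise the affine function is constant or a violating point can be written down directly.

Suppose that $v$ violates this condition, and let $v_r$ be its largest entry. The last row of $W$ and the last entry of $Wv$ are positive, so $v_r>0$. Put $w=v_r-\mathbf 1^Tv>v_r/2$. Then

$$\|v\|_1\le2Dv_r-\mathbf 1^Tv\le4Dw .$$

Scale $v$ so that $w=1/(32D^2)$. Form $W\operatorname{diag}(\mathbf 1-v)$ and add $Wv$ to its $r$-th column. The columns stay in $\mathcal K$ and their sum is unchanged. The determinant is multiplied by $\prod_{r'\ne r}(1-v_{r'})$, whose logarithm is at least $w-16D^2w^2=w/2$.

Suppose now that the first condition holds. Since $\max_rv_r\ge\mathbf 1^Tv/D$, it implies $\mathbf 1^Tv\ge0$, and then

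$$\|v\|_1\le4D\,\mathbf 1^Tv\qquad(v\in W^{-1}\mathcal K).\tag{11}$$

By a limit, (11) also holds for $e$, so $\gamma>0$. If $\gamma\notin[\frac12,2]$, then $|1-\gamma|\ge\gamma/2$. For one of the choices $a=\pm e/(64D^2\gamma)$, expression (10) is at most $-1/(128D^2)+1/(256D^2)$.

(iii) Use (10) with $a=H\delta$.

(iv) Put $h=\psi(z+\delta)-t-g^T\delta$. The vector $v=\mathbf 1+H\delta+he$ belongs to $W^{-1}\mathcal K$, so $D+h\gamma\ge0$. By (11),

$$\|H\delta\|_1\le4D(D+h\gamma)+D+4D|h\gamma|\le8D(h\gamma+2D)\le16D(h+3D).$$

This is the first inequality. If $\|H\delta\|_1=\frac12$, then strong convexity, (8), and the first inequality at $\delta=0$ give

$$\|\delta\|^2\le\psi(z+\delta)+\psi(z-\delta)-2\psi(z)\le6D .$$

The second inequality follows by homogeneity. ∎

## 5 Coarse spaces and a stable decomposition

We organize the problem as a forest. Its inner nodes are the cells $Q$ of levels $1,\dots,k$ for which $Q^1$ contains a point $p_i$. Its leaves are the points and the rows (4). The children of a cell of level $j$ are the inner nodes of level $j-1$ inside it (the points inside it if $j=1$) and the rows of level $j$ centred in it. There are $O(s)$ inner nodes, $3^d$ roots, and $m=O(s\Gamma)$ leaves.

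Each point stores a centred state, with its $g_i$ and $H_i$. Each row $a$ stores a vector $\xi_a\in\mathbb R^\ell$. The *value* of a field $u$ at a leaf is $u_i$ or $B_au$. Its *mass* and *cost* there are

$$|u|_i=\|H_iu_i\|_1,\quad c_i(u)=g_i^Tu_i,\qquad|u|_a=\|B_au\|_1,\quad c_a(u)=\xi_a^TB_au .$$

For a cell $Q$, we define $|u|_Q$ and $c_Q(u)$ by summing over the leaves below it. Sums over all leaves are written $|u|$ and $c(u)$. Let $\mathcal N(Q)$ be the set of children of the cells in $Q^2$, and let $|u|_{\mathcal N(Q)}$ be the sum of their masses. The *moments* of $u$ on a cell $P$ are the sums $\sum_{p_i\in P}p_i^\alpha u_i$ with $|\alpha|\le2q$.

We also need a partition of unity. Let $\chi(t)$ vanish for $|t|\ge1$ and be proportional to $\int_{|t|}^1(x-x^2)^{q+1}dx$ otherwise, with $\chi(0)=1$. For $Q=R_j(n+[0,1)^d)$, put $\chi_Q(p)=\prod_{r=1}^d\chi(p^{(r)}/R_j-n_r)$, where $p^{(r)}$ are the coordinates of $p$. On each level these functions sum to 1. The function $\chi_Q$ takes values in $[0,1]$, vanishes outside $Q^1$, and is of class $C^{q+1}$. On each cell of its level it is a polynomial of degree at most $q'=d(2q+3)$.

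**Lemma 4** Let $Q$ have level $j$. If the moments of $\chi_Qu$ vanish on all cells of level $j$, then

$$|\chi_Qu|=|\chi_Qu|_{\mathcal N(Q)}\le C|u|_{\mathcal N(Q)},$$

where $C$ does not depend on the states.

*Proof* A row of level greater than $j$ is given by a polynomial of degree at most $2q$ on each cell of level $j$, so it vanishes on $\chi_Qu$. A row of level $j'\le j$ that does not vanish on $\chi_Qu$ has its centre $y$ and its support in $Q^2$. This proves the equality.

For such a row, the function $x\mapsto\chi_Q(y+R_{j'}x)x^\alpha$ has bounded derivatives up to order $q+1$ on the unit cube. Its Taylor polynomial of degree $q$ at 0 has bounded coefficients, and the remainder is $O(\tau^{-q})$ for $\|x\|_\infty\le2/\tau$. Therefore

$$\|B_{y,\alpha}(\chi_Qu)\|_1\le C\sum_{|\alpha'|\le q}\|B_{y,\alpha'}u\|_1+C\tau^{-q}\sum_i|f_y(p_i)|\,\|u_i\|_1 .$$

Sum over these rows. By Lemma 2(ii) and (9), the last terms add up to at most $C\sum_{p_i\in Q^2}|u|_i$. At the points themselves, $|\chi_Qu|_i=\chi_Q(p_i)|u|_i$. ∎

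The last identity is where separability enters: multiplication by a cutoff cannot increase a nodal mass.

We now construct spaces of fields $X_0,\dots,X_k$. The space $X_0$ contains all fields and is generated by the unit vectors. For $j\ge1$, the space $X_j$ has $O(1)$ generators

$$\chi_Qe_{Q,r},\qquad e_{Q,r}\in X_{j-1},$$

for each inner node $Q$ of level $j$. The $e_{Q,r}$ are chosen in (a) below. Generators may be dependent or zero. All computations act on coefficient vectors.

For a cell $P$ of level $j\ge1$, let $Y_P$ be generated by the restrictions to $P$ of the products of a generator of $X_j$ and a monomial of degree at most $(k-j)q'$. Let $Z_Q$ be the product of the spaces $Y_P$ with $P\subset Q^1$. Both spaces have $O(1)$ generators. For leaves, put $Y=Z=\mathbb R^\ell$.

The degrees are chosen so that an element of $Y_P$ restricts to an element of $Y_{P'}$ on each subcell $P'$ of level $j-1$. The same is true of the fields in $X_{j-1}$ and in $\chi_QX_{j-1}$. The value of such a field at a row of level $j$ is a combination of $O(\Gamma)$ moments on cells of level $j-1$. Hence an element of $Z_Q$ determines an element of $Z_\nu$ for every child $\nu$ of $Q$. We call it the *restriction* to $\nu$.

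Each node $\nu$ carries an estimate $[\,\cdot\,]_\nu$ of the mass on $Z_\nu$. It is a sum of absolute values of $O(1)$ linear forms and satisfies

$$|u|_\nu\le[u]_\nu\le C_1|u|_\nu .\tag{12}$$

At a leaf the estimate is the mass itself. Level by level, we compute the following *record* for each inner node $Q$ of level $j$.

(a) *Generators.* On $X_{j-1}$, the sum $\sum_{\nu\in\mathcal N(Q)}[u]_\nu$ has the form $\|Tu\|_1$, where $T$ has $O(\Gamma)$ rows and involves $O(\Gamma)$ coefficients. Let $\Pi_Qu$ list the moments of $\chi_Qu$ on the cells of level $j$ in $Q^1$. Lemma 1(ii), applied to $T$ and $\Pi_Q$, gives the $e_{Q,r}$.

(b) *Restrictions.* We compute the restriction matrices from $Z_Q$ to the children. Summation over the children gives the moments on $Y_Q$ and the functional $c_Q$ on $Z_Q$.

(c) *Estimate.* Apply Lemma 1(ii) on $Z_Q$, with $\Pi=I$ and with $\|Tu\|_1$ the sum of the children's estimates. Put $[u]_Q=\sum_r|t_r(u)|\|Te_r\|_1$. Each level loses a constant factor, so (12) holds.

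(d) *Direction.* Put

$$U_Q=\{\chi_Qu:\ u\in X_{j-1},\ \Pi_Qu=0\},\qquad[w]=\sum_{\nu\in\mathcal N(Q)}[w]_\nu .$$

By Lemma 4, a field $w\in U_Q$ has nonzero values only at leaves in or below $\mathcal N(Q)$. So $c(w)$ is available, and $|w|\le[w]\le C_1|w|$. Unless $c$ vanishes on $U_Q$, we use Lemma 1(i) to minimize $[w]$, up to a factor 2, subject to $c(w)=-1$.

We compute one more direction in the same way in $X_k$, using the estimates at the roots. We call $X_k$ and the spaces $U_Q$ the *search spaces*.

A record costs $\Gamma^{O(1)}$ operations. The record of $Q$ and the fields generating $Z_Q$ depend only on the data of the children of cells in $Q^5$. For a leaf $\nu$, let $\mathcal D(\nu)$ consist of the inner nodes of level $j$ in $P^{5j}$, where $P$ runs through the ancestors of $\nu$ and $j$ is the level of $P$. This set has $O(1)$ elements and contains the parent of each of its non-root elements. By induction on the level, a change of the data at $\nu$ affects only the records and generating fields of cells in $\mathcal D(\nu)$, and the direction in $X_k$.

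**Lemma 5** Every field $\delta$ is a sum of fields $w$, one from each search space, with $\sum|w|\le C_2|\delta|$. The constant does not depend on the states.

*Proof* Put $\delta^0=\delta$. Given $\delta^{j-1}\in X_{j-1}$, let $v_Q=\sum_rt_r(\delta^{j-1})e_{Q,r}$ for each $Q$ of level $j$, with the functionals from (a). Put

$$w_Q=\chi_Q(\delta^{j-1}-v_Q),\qquad\delta^j=\sum_Q\chi_Qv_Q=\delta^{j-1}-\sum_Qw_Q .$$

Then $w_Q\in U_Q$ and $\delta^j\in X_j$. Lemma 1(ii) and (12) give $|v_Q|_{\mathcal N(Q)}\le C|\delta^{j-1}|_{\mathcal N(Q)}$. Lemma 4 then gives $|w_Q|\le C|\delta^{j-1}|_{\mathcal N(Q)}$.

Each leaf is counted for at most $5^d$ cells $Q$. Thus $\sum_Q|w_Q|\le C|\delta^{j-1}|$, and $|\delta^j|\le C|\delta^{j-1}|$ by the triangle inequality. The claim follows because $k=O(1)$. ∎

## 6 The multilevel relaxation algorithm

We may assume $C_1,C_2\ge1$. Put

$$\epsilon_0=\frac1{16DC_1C_2},\qquad\theta=\frac{\epsilon_0}{4(k+2)} .$$

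A stored direction is *usable* if $[w]\le2/\epsilon_0$.

A step in a coarse space changes many unknowns, so we cannot afford to apply it at once. Each node $\nu$ therefore has a buffer $b_\nu\in Z_\nu$. To *flush* a cell, add the restrictions of its buffer to the buffers of its children and clear it. To *update* a leaf, apply its buffer and clear it. For a row, this adds the buffer to $\xi_a$. For a point, it moves the state by Lemma 3(iii) and then centres it by repeated use of Lemma 3(ii).

**Algorithm 1** Multilevel relaxation for (6).

*Step 0. {Initialization.}* Given $z^0$, construct the states of Lemma 3(i) and centre them. Set $\xi=Bz^0$, clear the buffers, and compute the records.

**While** some direction is usable, perform Steps 1 and 2.

*Step 1. {Descent.}* Scale a usable direction to $[w]=\theta$. If it belongs to $U_Q$, add its restrictions to the buffers in $\mathcal N(Q)$. If it belongs to $X_k$, add them to the buffers of the roots.

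*Step 2. {Propagation.}* While some node has $[b_\nu]_\nu\ge\theta$, treat it as follows.

- If $\nu$ is a cell, flush it.
- If $\nu$ is a leaf, flush the cells of $\mathcal D(\nu)$ from the top down and update $\nu$. Then recompute their records from the bottom up, and recompute the direction in $X_k$.

*Step 3. {Output.}* Flush all cells from the top down. For each point, return the position of its state plus its buffer.

The usable directions and the full buffers are kept in lists.

**Lemma 6** Algorithm 1 returns $z$ with $\Psi(z)-\Psi(\hat z)\le4Dm$. Its number of operations is at most

$$C\,\Gamma^{O(1)}\big(\Psi(z^0)-\Psi(\hat z)+m\log\Lambda\big).$$

*Proof* Let $z$ be $z^0$ plus the steps taken so far. The *pending value* at a leaf is the sum of the values there of its own buffer and the buffers of its ancestors. Flushing preserves pending values, and generating fields change only at cells with empty buffers. Thus the pending value is the value of the sum of the steps taken since the leaf was last updated. Adding it to the stored position or to $\xi_a$ gives $z_i$ or $B_az$.

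Before each descent step every buffer has mass less than $\theta$. Hence the pending mass at a leaf never exceeds $(k+2)\theta=\epsilon_0/4\le\frac12$, and all updates are legitimate.

*Number of steps.* Consider the potential

$$\Phi=\tfrac12\|\xi\|^2+\sum_i\beta(W_i).$$

Interrupt the run after $n_1$ descent steps and $n_2$ centring moves, and apply all pending values without further centring.

By (8), or by expanding the square for a row, applying a pending value changes $\Phi$ by at most its cost plus its squared mass. The data of a leaf are constant between its updates. The costs of all applied values therefore add up to the costs of the steps, each of which is at most $-\epsilon_0\theta/2$. Their masses add up to at most $n_1\theta$, so their squared masses add up to at most $n_1\theta\epsilon_0/4$. Consequently $\Phi$ has decreased by at least

$$\frac{\epsilon_0\theta}4\,n_1+\frac{n_2}{256D^2}.$$

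Initially $\Phi\le\Psi(z^0)+Cs\log\Lambda$. At the end $\xi=Bz$. Lemma 3(i) with $y=\hat z_i$, together with $\nabla\Psi(\hat z)=0$, gives $\Phi\ge\Psi(\hat z)-Cs$. Thus

$$n_1+n_2\le C\big(\Psi(z^0)-\Psi(\hat z)+s\log\Lambda\big).$$

*Cost of propagation.* Give weight 1 to leaves and weight $j+1$ to cells of level $j$, and consider the weighted sum of the buffer masses. A descent step increases it by at most $(k+1)\theta$. A flush decreases it by at least the mass flushed. A change of $H_i$ does not affect it, because all buffers at and above that point are then empty.

Each node treated in Step 2 has buffer mass at least $\theta/C_1$, so its treatment decreases the sum by at least that amount. There are thus $O(n_1)$ treatments. Apart from the centring moves, each costs $\Gamma^{O(1)}$ operations, as does each descent step. Steps 0 and 3 cost $s\Gamma^{O(1)}$.

*Accuracy.* At termination no direction is usable, so $|c(w)|\le\epsilon_0[w]$ on every search space. By Lemma 5,

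$$|c(\delta)|\le\frac{|\delta|}{16D}\qquad\text{for every field }\delta .\tag{13}$$

Take $\delta=\hat z-z$. At a point, apply (8) to the pending value, and apply (9) to the pending value plus $\delta_i$. This gives

$$\psi_i(\hat z_i)-\psi_i(z_i)\ge c_i(\delta)+\frac{|\delta|_i}{16D}-4D .$$

At a row, $\|B_az-\xi_a\|_1\le\frac12$. The inequality $\frac12v^2\ge\frac32|v|-2$, applied to the entries of $B_a\delta$, gives

$$\tfrac12\|B_a\hat z\|^2-\tfrac12\|B_az\|^2\ge c_a(\delta)+|\delta|_a-2\ell .$$

Summing over the leaves and using (13), we get $\Psi(\hat z)-\Psi(z)\ge-4Dm$. ∎

The substitution $z=\sqrt\mu\,z'$, followed by division of $\Psi$ by $\mu$, preserves $B$ and all assumptions on the $\psi_i$. Given a bound $\Delta\ge\Psi(z^0)-\Psi(\hat z)$, choose $\mu=\Delta/(8Dm)$. Then one run of Algorithm 1 halves the bound in

$$O\big(s\,\Gamma^{O(1)}\log\Lambda\big)\tag{14}$$

operations. The forest and its neighbour lists are built once, by bisection and sorting, in $O(s\Gamma^{O(1)}\log N)$ operations.

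## 7 Error bounds

Choose $\Lambda=CN^3\ge\|I+B^TB\|$ and put

$$S=\big((I+B^TB)^{-1}+\Lambda^{-1}I\big)^{-1}.$$

Then $\frac12(I+B^TB)\preceq S\preceq I+B^TB$. We show that both $S$ and $S^{-1}$ can serve as preconditioners in the presence of separable terms.

**Lemma 7** Let $h(u)=\sum h_i(u_i)$ be closed, proper, and convex, with proximal calls available. Let $V$ be $S$ or $S^{-1}$, and let $\hat u$ minimize $\frac12\|u\|_V^2+h(u)$. In $O(s\Gamma^{O(1)}\log^2N)$ operations we can find $u$ and $v\in\partial h(u)$ such that

$$\|Vu+v\|_{V^{-1}}\le\tfrac12\|\hat u\|_V .\tag{15}$$

*Proof* Let first $V=S$. In (6), take

$$\psi_i(z_i)=\tfrac12\|z_i\|^2+\min_{u_i}\Big(h_i(u_i)+\tfrac\Lambda2\|u_i-z_i\|^2\Big).$$

These functions satisfy the assumptions of Section 4. Each operation required there takes one proximal call.

For a field $z$, let $u$ be the inner minimizer and put $v=\Lambda(z-u)\in\partial h(u)$. The maps $z\mapsto u$ and $z\mapsto v/\Lambda$ are nonexpansive. Eliminating $z$ instead of $u$ shows that $\hat z$ yields the pair $(\hat u,-S\hat u)$ and that $\|\hat z\|\le\|\hat u\|_S$. Since $\frac12I\preceq S\preceq\Lambda I$, we have

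$$\|Su+v\|_{S^{-1}}\le3\Lambda\|z-\hat z\| .$$

Start from $z=0$. The number $\Delta=\frac12\|\nabla\Psi(0)\|^2$ bounds the initial error and is at most $2\Lambda^2\|\hat z\|^2$. After $O(\log\Lambda)$ halvings, strong convexity gives $\|z-\hat z\|\le\|\hat z\|/(6\Lambda)$. This proves (15), and (14) gives the cost.

For $V=S^{-1}$, apply the first case to the conjugate $h^*$. Its proximal points and values come from the Moreau and Fenchel identities. We obtain $v'\in\partial h^*(u')$, and we return $u=v'$ and $v=u'$. This exchange preserves both sides of (15). ∎

We can now prove the main result.

**Theorem 1** Fix $d$, $\ell$, and $\eta>0$. Let $A$ be admissible with constant $\kappa$ for a given Gaussian matrix of range $N$. Let $\hat x$ solve (1), let $F(x^0)<\infty$, and let $0<\varepsilon\le\frac12$. A deterministic algorithm finds $x$ with

$$F(x)-F(\hat x)\le\varepsilon\big(F(x^0)-F(\hat x)\big)$$

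using

$$O\big(\kappa N^\eta\log(1/\varepsilon)\big)$$

multiplications by $A$ and

$$O\big(\kappa\,sN^\eta\log(1/\varepsilon)\big)$$

real operations and proximal calls. The constants depend only on $d$, $\ell$, and $\eta$.

*Proof* By Lemma 2(iv), a known multiple $V$ of $S^{\pm1}$ satisfies

$$\kappa aM^{\pm1}\preceq V\preceq\kappa'aM^{\pm1},\qquad\kappa'=C\kappa N^{2\zeta}.$$

At the current iterate $x$, define the separable function

$$h(u)=(Ax-b)^Tu_{\mathcal I}+\sum_i\big(\varphi_i((x+u_{\mathcal I})_i)-\varphi_i(x_i)\big)$$

for $u_{\mathcal O}=0$, and put $h(u)=\infty$ otherwise. Let $P(u)=\frac12\|u\|_V^2+h(u)$. Compute $u$ by Lemma 7, after rescaling $h$, and replace $x$ by $x+u_{\mathcal I}$.

Since $P(0)=0$, strong convexity and (15) give

$$P(u)-\min P\le\tfrac12\|Vu+v\|_{V^{-1}}^2\le\tfrac18\|\hat u\|_V^2\le-\tfrac14\min P .$$

By (3), it follows that

$$F(x+u_{\mathcal I})-F(x)\le P(u)\le\tfrac34\min P .$$

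Let $w$ attain the minimum in (2) for $\hat x-x$. Then $\|w\|_V^2\le\kappa'\|\hat x-x\|_A^2$. Convexity of $h$ gives

$$\min P\le P(w/\kappa')\le\frac{h(w)+\frac12\|\hat x-x\|_A^2}{\kappa'}=-\frac{F(x)-F(\hat x)}{\kappa'} .$$

Each iteration thus reduces the error by the factor $1-3/(4\kappa')$. It costs one multiplication by $A$ and $O(s\Gamma^{O(1)}\log^2N)$ other operations. The exponent of $\Gamma=CN^{4d\zeta}$ is absolute, so it remains to take $\zeta$ to be a sufficiently small multiple of $\min\{\eta,1\}/d$. ∎

The iterates are feasible, and $\frac12\|x-\hat x\|_A^2\le F(x)-F(\hat x)$. The theorem therefore also bounds the energy error of the solution.

## 8 Applications

For real $\sigma$ and an integer $L\ge2$, consider

$$\|u\|_\sigma^2=\int\big(L^{-2}+\|\xi\|^2\big)^\sigma\,|\mathcal Fu(\xi)|^2\,d\xi ,\tag{16}$$

where $\mathcal F$ is the Fourier transform. The integral is over $[-\pi,\pi]^d$ for functions on $\mathbb Z^d$, and over $\mathbb R^d$ for functions on $\mathbb R^d$. Up to scaling, this is the $H^\sigma$ norm with lengths measured in units of the mesh size $1/L$.

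By a *Sobolev norm of order $\sigma$* of a field, we mean one of the following.

(a) For $\sigma\le0$ and points in $\{0,\dots,L\}^d$, the norm of its extension by zero to $\mathbb Z^d$.

(b) For $\sigma>0$ and points in $\{0,\dots,L\}^d$, the least norm of an extension to $\mathbb Z^d$.

(c) For $\sigma>d/2$ and points in $[0,L]^d$ with mutual distances at least 1, the least norm of an interpolating function on $\mathbb R^d$.

**Corollary 1** Let (3) hold with $u^TM^{\pm1}u$ in (2) replaced by the square of a Sobolev norm of order $\sigma$. Then the conclusion of Theorem 1 holds with $L$ in place of $N$, and with constants depending also on $\sigma$.

*Proof* For $\sigma=0$, take $M=I$. Otherwise put $t=|\sigma|$ and

$$M=I+\sum_{\rho=2^r,\ 1\le\rho\le L}\rho^{2t-d}G_\rho .$$

This is a Gaussian matrix whose range is a fixed power of $L$. Splitting the following sum at $\rho=\min\{L,1/\|\xi\|\}$ shows that

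$$\sum_{\rho=2^r\le L,\ r\in\mathbb Z}\rho^{2t}e^{-\rho^2\|\xi\|^2/4}\asymp\big(L^{-2}+\|\xi\|^2\big)^{-t},\tag{17}$$

where $\asymp$ means equivalence up to constants.

On $\mathbb Z^d$, Poisson summation shows that for $\rho\ge1$ the symbol of the Gaussian kernel is equivalent to $\rho^de^{-\rho^2\|\xi\|^2/4}$ on $[-\pi,\pi]^d$. There the terms of (17) with $\rho<1$ add up to a function equivalent to 1. So $M$ is equivalent to the norm (a) of order $-t$. The norm (b) of order $t$ is its dual, up to a constant, and is therefore equivalent to $M^{-1}$.

By (17), the dual of the norm (c) is equivalent to $\sum_{\rho=2^r\le L}\rho^{2t-d}G_\rho$. For separated points, Gershgorin's theorem gives $G_\rho\preceq CI$ for $\rho<1$, and $G_\rho\succeq\frac12I$ for $\rho$ below a constant. Since $2t>d$, the terms with $\rho<1$ add up to a matrix equivalent to $I$. Thus (c) is also equivalent to $M^{-1}$. Apply Theorem 1 with a smaller $\eta$. ∎

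*Clamped plate.* Let $\mathcal I$ be any subset of $\{2,\dots,L-2\}^2$. Let $x^TAx=\|\Delta_hx\|^2$, where $\Delta_h$ is the five-point Laplacian and $x$ is extended by zero. Take all points of $\{0,\dots,L\}^2$, and let $\mathcal O$ be the complement of $\mathcal I$.

Every extension allowed in (b) agrees with the zero extension on all stencils that meet $\mathcal I$. Hence $x^TAx\le C\|x\|_*^2$ for $\sigma=2$. The zero extension and the discrete Friedrichs inequality give the reverse bound, so $\kappa=O(1)$. The plate problem with arbitrary upper and lower obstacles is thus solved from any feasible start in $O(L^{2+\eta}\log(1/\varepsilon))$ operations. The same argument applies to every polyharmonic operator in every fixed dimension.

*Two beams with friction.* Consider two clamped beams of fixed shape and material as in [7], discretized by trilinear elements on a common uniform grid. Take $\ell=6$, with three components for each body, and leave the components of a body free in (2) outside that body. Korn's inequality and extension by reflection and cutoff give (3) with $\sigma=1$ and $\kappa=O(1)$. Nonpenetration and Tresca friction couple only displacements at the same point, so they belong to the $\varphi_i$.

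The method also applies to dense Hessians that may be nearly singular.

**Corollary 2** Fix $d,\ell,\eta$, and let the points be as in Section 2. Let $1\le\rho\le N$ and $\|b\|\le N$. Let the $\Omega_i$ be nonempty closed convex subsets of the unit ball of $\mathbb R^\ell$. Then $\frac12x^TG_\rho x-b^Tx$ can be minimized over $\prod\Omega_i$ to within $1/N$ with $O(sN^\eta)$ operations and projections.

*Proof* The matrix $M=I+N^3G_\rho$ has range $N^3$. By the proof of Lemma 2, the rows with $\alpha=0$ form a matrix $B_0$ with $O(s\Gamma)$ nonzero entries and $\|B_0^TB_0-N^3G_\rho\|\le\frac12$. So $A=N^{-3}(I+B_0^TB_0)$ is admissible with $\kappa=3$. Replacing $G_\rho$ by $A$ changes the objective on the feasible set by at most $\frac34N^{-2}$. The initial error is $O(N^2)$, and Theorem 1 applies with $\varepsilon=N^{-4}/C$ and a smaller $\eta$. ∎

This covers the dual of a Gaussian support vector machine without a bias term, for every width in the stated range.

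## 9 Separable and equality constraints

For frictionless contact of floating bodies, duality leads to the problem

$$\min\ \tfrac12\lambda^TA\lambda+b^T\lambda\quad\text{subject to}\quad\lambda\ge0,\quad G\lambda=0 .\tag{18}$$

The multipliers $\alpha$ of the equations are the rigid motions of the bodies. Put $g=A\lambda+b-G^T\alpha$. The projected gradient has entries $g_i^P=g_i$ if $\lambda_i>0$ and $g_i^P=\min\{g_i,0\}$ otherwise.

Theorem 3 of [7] bounds the number of iterations needed to reduce $g^P$ and $G\lambda$ below a fixed relative tolerance. The next result shows what a logarithmic dependence on the tolerance would imply. It is in the spirit of the hardness results of Kyng and Zhang [12] for linear systems and of Itai [11] for two-commodity flows.

**Theorem 2** Let

$$\sum_{j=1}^ra_{ij}x_j\le c_i,\qquad i=1,\dots,r',\tag{19}$$

be a feasible system with $\sum_j|a_{ij}|\le\frac12$ and $|c_i|\le1$, which includes the inequalities $\pm\frac12x_j\le\frac12$. Put $n=rr'$. In $O(n)$ operations we can construct a plane frictionless contact problem for $n$ identical elastic squares, with pointwise contact conditions, whose dual (18) has the following properties.

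(i) $A$ and $G$ have $O(n)$ nonzero entries, $\|G\|\le C$, and the spectrum of $A$ lies in a fixed positive interval.

(ii) If $\lambda\ge0$, $\|g^P\|\le\varepsilon$, and $\|G\lambda\|\le\varepsilon\le1$, then $r$ specified entries of $\alpha$ satisfy (19) to within $Cn^3\sqrt\varepsilon$.

*Proof* Place unit squares in $r'$ rows and $r$ columns inside a rigid frame. Each square is one bilinear element, and there are no loads. Impose linearized nonpenetration at the following places.

- In row $i$, at one point of each vertical interface $j=0,\dots,r$, at the height $y_j=-\sum_{j'\le j}a_{ij'}$ above the midline. Interfaces $0$ and $r$ are the walls.
- Between vertically adjacent squares, at both common corners.
- At the floor and the ceiling, at the midpoint of each column.

The gap at the right wall in row $i$ is $c_i$, with a negative value meaning interference. All other gaps are zero. Write these conditions as $Tu\le b$.

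The rows of $T$ have disjoint supports and norms between $2^{-1/2}$ and $2^{1/2}$. Let $K$ be the block diagonal stiffness matrix, and let the columns of $R$ be the rigid modes of the squares. With the generalized inverse $(K+RR^T)^{-1}$, the dual problem has

$$A=T(K+RR^T)^{-1}T^T,\qquad G=R^TT^T .$$

This proves (i).

In centred coordinates $(x,y)$, a rigid motion of a square is $(u-\vartheta y,\ v+\vartheta x)$. Let $e\ge0$ be the largest violation of $G^T\alpha\le b$. In each column, the conditions imply

$$v_1\ge-e,\qquad v_{r'}\le e,\qquad\tfrac12|\vartheta_{i+1}-\vartheta_i|\le v_{i+1}-v_i+e .$$

So $|v_i|\le Cne$, and the rotations in one column differ by at most $Cne$.

Adding the horizontal conditions in row $i$ cancels the translations and gives

$$\sum_ja_{ij}\vartheta_{ij}\le c_i+(r+1)e .$$

The rotations in the bottom row therefore satisfy (19) to within $Cne$. The bounds included in (19), and partial sums of the horizontal conditions, now give $\|\alpha\|\le Cn^2(1+e)$.

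Conversely, a solution of (19) gives $\alpha^\circ$ with $G^T\alpha^\circ\le b$. Indeed, take $\vartheta_{ij}=x_j$ and $v=0$, and close the first $r$ horizontal contacts in each row. The previous bound gives $\|\alpha^\circ\|\le Cn^2$.

Under the assumptions of (ii), all entries of $g$ are at least $-\varepsilon$, so $e\le C\|\lambda\|+\varepsilon$. Also $\lambda^Tg=\lambda^Tg^P$. Hence

$$\lambda^TA\lambda=\lambda^Tg^P-\lambda^T(b-G^T\alpha^\circ)+(\alpha-\alpha^\circ)^TG\lambda\le Cn^2\varepsilon(1+\|\lambda\|).$$

It follows that $\|\lambda\|\le Cn^2\sqrt\varepsilon$ and $e\le Cn^2\sqrt\varepsilon$, which proves (ii). ∎

Suppose that for every $\eta>0$ these residuals could be reached in $O(n^{1+\eta}\log(1/\varepsilon))$ operations. Then every feasible normalized dense system (19) with $r'=O(r)$ could be solved to accuracy $\varepsilon$ in $O(r^{2+2\eta}\log(r/\varepsilon))$ operations. To our knowledge no such algorithm is known, even for dense linear equations. The fast linear programming algorithms, such as [13], pay at least the cost of matrix multiplication.

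## 10 Comments and conclusions

In fixed dimension and with polynomially bounded scales, separable convex constraints can be handled in almost linear cost for elliptic Hessians of every order. The bound does not depend on the shape or conditioning of the constraints, a property it shares with the estimates of [7]. Their assumption of a bounded spectrum is replaced by equivalence to a Sobolev norm or a Gaussian matrix. Theorem 2 indicates that the equilibrium of many floating bodies is a separate difficulty. It is a reduction and does not give an unconditional lower bound.

Theorem 1 is a complexity result. Its constants grow very quickly as $\eta\to0$, we have not analysed rounding errors, and we make no claim about practical speed. Jumps in coefficients enter through $\kappa$. The factor $N^\eta$ arises because Lemma 5 loses a constant on each level, which forces us to use few levels. Whether it can be replaced by a power of $\log N$ remains open.
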